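\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Memory thresholds for additive and integral functionals]{Memory thresholds for the equivalence of additive and integral functionals of isotropic Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much dependence guarantees that the lattice sum and the integral of the $m$-th Hermite polynomial of an isotropic Gaussian field on $\R^n$, $n\ge2$, are asymptotically equivalent in mean square. Let $T^nV(T)$ be the variance of the integral over $[0,T]^n$. If $m\ge2$ and $(n,m)\ne(2,3)$, then $V(T)\to\infty$ is sufficient for all compactly supported Riemann integrable weights, and is necessary unless the field is band-limited. In the other cases we treat unweighted cubes and show that the sharp threshold for the growth of $V$ is $T$ if $m=1$, and $\log^2T$ if $(n,m)=(2,3)$. For $m=1$ and non-negative covariances, $V(T)\to\infty$ is sufficient when $n\ge5$ but not in the plane.
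\end{abstract}
\maketitle

\section{Introduction}

The spectral theory of isotropic random fields, presented in Yadrenko's monograph~\cite{Y}, describes the spectrum of such a field as a mixture of uniform distributions on spheres. This article examines what that structure implies when the field is observed on a lattice.

Spatial models are usually formulated in continuous space, while images and other spatial data are recorded on grids. A statistic defined by an integral is then computed as a sum. Under short-range dependence the resulting error is typically as large as the fluctuations of the statistic. Under long-range dependence it can be negligible, so that limit theorems such as those of Dobrushin and Major~\cite{DM} and Taqqu~\cite{Ta} pass between the two settings.

Leonenko and Taufer~\cite{LT} proved that the error is negligible for Gaussian processes with covariance $(1+t^2)^{-\alpha/2}$ in the long-memory range. Alodat and Olenko~\cite{AO} extended this to weighted functionals of degree $m$ over rectangles in $\R^n$, for covariances that vary regularly with index $-\alpha$, $0<\alpha<n/m$. In~\cite{AO2} they treated more general windows. They also reported simulations suggesting that the result persists for Bessel fields, whose covariances oscillate. Maini and Nourdin~\cite{MN} obtained central limit theorems for integral functionals of such oscillating fields. Stein~\cite{St} used spectral methods to find the error of lattice approximations to integrals as the mesh tends to zero.

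We ask how far the dependence assumption of~\cite{AO} can be weakened. We consider all isotropic Gaussian fields on $\R^n$, $n\ge2$, and measure memory only by the variance $T^nV(T)$ of the integral over $[0,T]^n$. The sum and the integral are called equivalent if their mean-square difference is $o(T^nV(T))$. With $B$ denoting the covariance, the results are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}\small
\begin{tabular}{l|l|l}
case & equivalence holds if & it can fail with\\ \hline
$m\ge2$, $(n,m)\ne(2,3)$ & $V\to\infty$ & $V\not\to\infty$\\
$m=1$, $n\ge5$, $B\ge0$ & $V\to\infty$ & \\
$m=1$ & $V/T\to\infty$ & $V\asymp T$\\
$m=1$, $n=2$, $B\ge0$ & & $V\asymp\log^\beta T$, $0<\beta<2$\\
$(n,m)=(2,3)$ & $\liminf V/\log^2T>0$ & $V$ above any given $o(\log^2T)$
\end{tabular}
\end{center}
The sufficient conditions in the first two rows allow Riemann integrable weights on bounded Jordan measurable windows. The other entries concern unweighted cubes. In the first row, every field with $V\not\to\infty$ that is not band-limited is a counterexample. For even $m$ the condition $V\to\infty$ says only that $B^m$ is not integrable, so the behaviour suggested in~\cite{AO2} does hold for even $m$.

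Our use of sums of vectors uniform on spheres follows Grotto, Maini and Todino~\cite{GMT}, who computed variances for random waves in this way; see also~\cite{LR}. The use of Poisson summation for such variances goes back to Kendall~\cite{K}. The example for $(n,m)=(2,3)$ exploits a logarithmic singularity of three-step planar walks, which is well known for equal steps~\cite{BSWZ}. The main new estimate is Lemma~\ref{key}, which is uniform over spectra. For $n=m=2$ our proof of it needs an exponent below $2/3$ in the Gauss circle problem.

Section~2 collects notation and auxiliary facts. Section~3 proves the equivalence theorem and its converse. Section~4 treats the exceptional cases, and Section~5 lists open questions.

\section{Isotropic random fields and their functionals}

Throughout, $n\ge2$, $m\ge1$ and $T\ge2$. We write $|x|$ for the Euclidean norm, $D(z,r)$ for a closed ball, $e_1=(1,0,\dots,0)$, and $\hat\mu(\lambda)=\int e^{-2\pi i\langle\lambda,x\rangle}\mu(dx)$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$, $m$, fixed auxiliary functions and the parameters of an example. Further dependence is shown by subscripts. Unless stated otherwise, $j$ and $l$ run over $\Z^n$.

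Let $\xi$ be a measurable, mean-square continuous, homogeneous and isotropic Gaussian field on $\R^n$ with mean zero and variance one. Its covariance is $B=\hat F$, where $F$ is a rotation-invariant probability measure. Every such $F$ occurs. If $H_m$ is the monic Hermite polynomial of degree $m$ and $\tau$ is a finite signed measure, then, see~\cite{IL},
\begin{equation}\label{iso}
\E\Big(\int H_m(\xi)\,d\tau\Big)^2=m!\iint B^m(x-y)\,\tau(dx)\tau(dy)=m!\int|\hat\tau|^2\,dF^{*m}.
\end{equation}
We study the functionals
\[
I_T(w)=\int w(x/T)H_m(\xi(x))\,dx,\qquad S_T(w)=\sum_jw(j/T)H_m(\xi(j)).
\]
The argument is omitted when $w=\one_{[0,1)^n}$. Put
\[
V(T)=T^{-n}\,\E I_T^2,\qquad R(T)=T^{-n}\,\E(I_T-S_T)^2 .
\]
In statements about $R(T)$ the parameter $T$ is an integer. If $\phi$ is the Fourier transform of $\one_{[0,1)^n}$, then
\begin{equation}\label{V}
V(T)=m!\int B^m(x)\prod_{i=1}^n\Big(1-\frac{|x_i|}T\Big)_+dx=m!\,T^n\int|\phi(T\lambda)|^2F^{*m}(d\lambda).
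\end{equation}
In particular, if $B^m\ge0$, then $V(T)\to\infty$ exactly when $B^m$ is not integrable.

Write $\|v\|_T^2=\int v^2\,dx+T^{-n}\sum_jv^2(j/T)$.

\begin{assumption}\label{W}
The functions $w_T$ are bounded, measurable and vanish outside a fixed ball. There is a compactly supported Riemann integrable $w$ such that $\|w_T-w\|_T\to0$ as $T\to\infty$.
\end{assumption}

\begin{remark}\rm
Theorems 3 and 4 of~\cite{AO} assume that $B(x)=|x|^{-\alpha}L(|x|)$, with $L$ slowly varying and $0<\alpha<n/m$. Then $V(T)$ has order $T^{n-m\alpha}L^m(T)$. Their weights are $g(Tx)/g(T,\dots,T)$ on converging boxes, and have a uniform limit $g^*$. Set these weights to zero at the points $j/T$ omitted from the sum. They then satisfy Assumption~\ref{W} whenever $g^*$ is Riemann integrable.

Some such condition on $g^*$ has to be added in~\cite{AO}. If $g$ is the indicator of the union of the rays from the origin through lattice points, then $g^*=g$, the integral vanishes, and the sum is the unweighted one.
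\end{remark}

Let $\sigma_u$ be the uniform probability measure on the sphere $|\lambda|=u$. Then
\begin{equation}\label{decay}
|\hat\sigma_u(x)|\lesssim(1+u|x|)^{-(n-1)/2},
\end{equation}
and $\hat\sigma_u(x)=J_0(2\pi u|x|)$ for $n=2$. By the cosine rule, $\sigma_a*\sigma_b$ has the density
\begin{equation}\label{two}
\begin{gathered}
f_{a,b}(x)=C_n\frac{\Delta^{n-3}}{(ab|x|)^{n-2}}\,\one\{|a-b|<|x|<a+b\},\\
16\Delta^2=\big((a+b)^2-|x|^2\big)\big(|x|^2-(a-b)^2\big).
\end{gathered}
\end{equation}
Here $\Delta$ is the area of the triangle with sides $a,b,|x|$. We often use that a shell $t\le|x|\le t+1$ contains $O((1+t)^{n-1})$ points of any translate of $\Z^n$.

Let $r_n(k)=\#\{j\in\Z^n:|j|^2=k\}$. Besides the divisor bound $r_2(k)\le C_\ve k^\ve$, we need three known facts.
\begin{itemize}
\item[(A1)] $P(r):=\#\{j\in\Z^2:|j|\le r\}-\pi r^2=O(r^{0.64})$ as $r\to\infty$. Huxley~\cite{H} proves this with any exponent above $131/208$.
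\item[(A2)] $\sum_{k\le x}r_2^2(k)\sim4x\log x$, a result of Sierpi\'nski and Ramanujan; see~\cite{BC}.
\item[(A3)] For $n\ge5$ and $\omega_n=\pi^{n/2}/\Gamma(n/2)$, Hardy's formula~\cite[Ch.~12]{G} gives
\[
r_n(k)=\omega_nk^{n/2-1}\Big(\sum_{t\in\mathbb Q\cap[0,1)}A_te^{-2\pi ikt}+o(1)\Big),\qquad k\to\infty,
\]
where $A_{a/q}=\big(q^{-1}\sum_{s=1}^qe^{2\pi ias^2/q}\big)^n$ for reduced fractions $a/q$. In particular, $A_0=1$ and $\sum_t|A_t|<\infty$.
\end{itemize}

For a finite measure $\mu\ge0$ put
\[
Q_T(\mu)=T^n\sup_z\sum_l\mu\big(D(z+l,1/T)\big).
\]
Covering large balls by small ones gives $Q_{T'}(\mu)\lesssim Q_T(\mu)\le(T/T')^nQ_{T'}(\mu)$ for $T'\le T$. The next lemma is a standard inequality of Plancherel--P\'olya type.

\begin{lemma}\label{pp}
Let $v$ be bounded and measurable, and vanish outside $D(0,r)$. Let $\tau$ be either $v(x/T)\,dx$ or $\sum_jv(j/T)\delta_j$. Then
\[
\int|\hat\tau|^2d\mu\le C_rT^nQ_T(\mu)\|v\|_T^2 .
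\]
\end{lemma}

\begin{proof}
Take an even $\chi\in C_c^\infty$ equal to one on $D(0,r)$, and put $\chi_T=\chi(\cdot/T)$. As $\hat\tau=\hat\tau*\hat\chi_T$, the Cauchy--Schwarz inequality gives
\[
\int|\hat\tau|^2d\mu\le\|\hat\chi\|_1\int|\hat\tau(\lambda)|^2\,(|\hat\chi_T|*\mu)(\lambda)\,d\lambda .
\]
By the rapid decay of $\hat\chi$ we have $\sum_l(|\hat\chi_T|*\mu)(\lambda+l)\le C_rQ_T(\mu)$. Apply Plancherel's identity on $\R^n$ in the first case and on $\R^n/\Z^n$ in the second.
\end{proof}

\begin{definition}
A measure $G$ is called smoothed if it is the convolution of a rotation-invariant probability measure with a radial probability density in $C_c^\infty$.
\end{definition}

For a smoothed $G$ we write $K=\hat G$, and $p$ for the continuous density of $G^{*m}$. Let $U$ be the length of a vector with law $G$, and let $\Phi(u)=\PP(U\le u)$. The function $K$ decays rapidly, and Poisson summation gives
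\begin{equation}\label{poisson}
p(0)=\int K^m\,dx,\qquad\sum_lp(z+l)=\sum_jK^m(j)e^{2\pi i\langle j,z\rangle}.
\end{equation}
Fix a smooth radial probability density $\kappa$ supported in $D(0,1/(2m))$ with $\hat\kappa\ge0$. Put $\kappa_T=T^n\kappa(T\cdot)$, and write $p_T$ for $p$ when $G=F*\kappa_T$. Since $\kappa^{*m}(0)>0$ and $|\phi|\gtrsim1$ on $D(0,1/2)$, there is $\delta_0\in(0,1)$ such that
\begin{equation}\label{pT}
\begin{gathered}
T^nF^{*m}\big(D(z,\delta_0/T)\big)\lesssim p_T(z),\\
p_T(0)\lesssim T^nF^{*m}\big(D(0,1/(2T))\big)\lesssim V(T).
\end{gathered}
\end{equation}

\begin{lemma}\label{mass}
Let $G$ be smoothed and $m\ge2$. Then $\Phi^m(u)\lesssim p(0)u^n$ for $u>0$. If $m\ge3$, then also
\begin{equation}\label{annuli}
\sum_{s\in(5/4)^{\Z}}x_s^m\lesssim p(0),\qquad x_s:=s^{-n/m}\,\PP(s<U\le5s/4).
\end{equation}
\end{lemma}

\begin{proof}
For $m=2$ we have $p\le p(0)$, since $K^2\ge0$, and $\Phi^2(u)\le G^{*2}(D(0,2u))$.

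Let $m\ge3$. Take $m$ independent vectors uniform on spheres with radii in $(s,5s/4]$. By~\eqref{two}, the sum of the first two has density $\gtrsim s^{-n}$ on $s/2\le|x|\le3s/2$. The sum of the others has length in $[0.6s,1.4s]$ with probability $\gtrsim1$, because one vector has such a length and each further vector preserves this with probability $\gtrsim1$. So the whole sum has density $\gtrsim s^{-n}$ on $D(0,s/10)$.

Adding the contributions of any finite set of values $s$ and using the continuity of $p$ gives~\eqref{annuli}. The bound for $\Phi$ follows by summing a geometric series.
\end{proof}

\section{Asymptotic equivalence of weighted functionals}

In this section we show that $V(T)\to\infty$ can replace regular variation in most cases, and that it cannot be weakened.

\begin{assumption}\label{nm}
Either {\rm(a)} $m\ge2$ and $(n,m)\ne(2,3)$, or {\rm(b)} $m=1$, $n\ge5$ and $B\ge0$.
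\end{assumption}

\begin{lemma}\label{key}
Let $G$ be smoothed. Let Assumption~{\rm\ref{nm}} hold, with $K$ in place of $B$. Then for every $\ve>0$
\begin{align}
\sum_{l\ne0}p(l)&\le\ve p(0)+C_\ve,\label{alias}\\
\sup_z\sum_lp(z+l)&\lesssim1+p(0).\label{sup}
\end{align}
The constants do not depend on $G$.
\end{lemma}

\begin{proof}
Put $M=p(0)$. If $K^m\ge0$, then~\eqref{sup} follows from~\eqref{alias} and~\eqref{poisson}. An even $m$ reduces to $m=2$ on replacing $G$ by $G^{*(m/2)}$. This leaves four cases.

\smallskip
\emph{Case 1: $n=m=2$.} Write $K(r)=\int J_0(2\pi ur)\,d\Phi(u)$ for the radial profile of $K$. By~\eqref{poisson}, the left side of~\eqref{alias} is $\sum_jK^2(j)-\int K^2dx$. Take a non-negative $\psi\in C_c^\infty(0,\infty)$ with $\sum_{k\in\Z}\psi(2^{-k}r)=1$ for $r>0$. We shall prove that
\begin{equation}\label{block}
\Big|\int K^2(r)\psi(r/X)\,dP(r)\Big|\lesssim(1+M)X^{-0.0005},\qquad X\ge1.
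\end{equation}
This implies~\eqref{alias}. Indeed, sum~\eqref{block} over dyadic $X\ge X_0$ with $X_0$ large. The remaining part of $K^2$ contributes $O(X_0^2)$, since $|K|\le1$.

Take $\chi\in C_c^\infty(0,\infty)$ equal to one on the support of $\psi$. On the real line define
\[
h(r)=r^{1/2}\chi(r/X)K(r),\qquad\nu(dr)=r^{-1}\psi(r/X)\,dP(r),
\]
both being zero for $r\le0$. The integral in~\eqref{block} is $\int h^2d\nu$, and $\|h\|_2^2\lesssim M$. Put
\[
\rho_1=X^{0.33},\qquad\rho_2=X^{0.35},\qquad\rho_3=X^{1.001}.
\]

For $\zeta\in C_c^\infty(0,\infty)$, four integrations by parts give
\begin{equation}\label{bessel}
\Big|\int\zeta(r/X)J_0(2\pi ur)e^{-2\pi itr}dr\Big|\le\frac{C_\zeta X}{(1+uX)^{1/2}\big(1+X\big||t|-u\big|\big)^4}.
\end{equation}
This is direct when $uX\le1$. Otherwise one uses the classical representation $J_0(2\pi s)=\sum_\pm e^{\pm2\pi is}W_\pm(s)$ with $W_\pm^{(k)}(s)=O(s^{-1/2-k})$. Apply~\eqref{bessel} with $\zeta(s)=s^{1/2}\chi(s)$, and treat $u\ge\rho/2$ and $u<\rho/2$ separately. For $\rho\ge1$ we get
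\begin{equation}\label{tail}
\int_{|t|\ge\rho}|\hat h(t)|\,dt\lesssim\rho^{-1/2}+X^{1/2}(X\rho)^{-3}\lesssim\rho^{-1/2}.
\end{equation}

Next apply Poisson summation on $\R^2$ to $|x|^{-1}\psi(|x|/X)e^{-2\pi it|x|}$. By~\eqref{bessel},
\begin{equation}\label{nuhat}
|\hat\nu(t)|\lesssim\sum_{l\ne0}(X/|l|)^{1/2}\big(1+X\big||t|-|l|\big|\big)^{-4}.
\end{equation}
Let $1\le t\le3\rho_3$. The distinct values of $|l|$ in $[t/2,2t]$ are separated by $\gtrsim1/t$, and each occurs $O(X^{0.001})$ times. They contribute $\lesssim X^{0.001}(1+t/X)(X/t)^{1/2}$. The other $l$ contribute $\lesssim X^{-7/2}t^{-2}$. Also, integrating~\eqref{nuhat} and counting points in unit shells gives
\[
\int_t^{t+1}|\hat\nu(s)|\,ds\lesssim\sum_{l\ne0}(X|l|)^{-1/2}\big(1+\big|t-|l|\big|\big)^{-4}\lesssim(t/X)^{1/2}.
\]
Hence, for $1\le t\le2\rho_3$,
\begin{equation}\label{nubounds}
|\hat\nu(\pm t)|\lesssim X^{0.002}(X/t)^{1/2},\qquad\int_t^{t+1}|\hat\nu(\pm s)|^2ds\lesssim X^{0.002}.
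\end{equation}

Take an even Schwartz function $\omega$ with $0\le\hat\omega\le1$ and $\hat\omega=1$ on $[-2,2]$. Let $\nu_0=\nu*\rho_2\omega(\rho_2\,\cdot)$. Integration by parts and (A1) give
\[
\|\nu_0\|_\infty\lesssim\rho_2X^{0.64-1}=X^{-0.01}.
\]
Write $h=h_0+h_1$, where $\hat h_0=\hat h\,\one_{[-\rho_3,\rho_3]}$. Both parts are real and continuous, and
\[
\int h_0^2\,d\nu=\int h_0^2\nu_0\,dr+\iint\hat h_0(s)\hat h_0(t)\Big(1-\hat\omega\Big(\frac{s+t}{\rho_2}\Big)\Big)\hat\nu(-s-t)\,ds\,dt .
\]
The first term is $O(MX^{-0.01})$. In the second, $2\rho_2\le|s+t|\le2\rho_3$, so by symmetry we may assume that $|t|\ge\rho_2$. By~\eqref{tail} and~\eqref{nubounds}, the region $|s|\ge\rho_1$ contributes
\[
\lesssim\rho_1^{-1/2}\rho_2^{-1/2}X^{0.002}(X/\rho_2)^{1/2}=X^{-0.013}.
\]
In the region $|s|<\rho_1$ we apply the Cauchy--Schwarz inequality in $s$ and obtain
\[
\lesssim\rho_2^{-1/2}M^{1/2}(\rho_1X^{0.002})^{1/2}=M^{1/2}X^{-0.009}.
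\]
Thus $|\int h_0^2d\nu|\lesssim(1+M)X^{-0.009}$.

Since $|\nu|(dr)=\nu(dr)+4\pi\psi(r/X)\,dr$, it follows that $\int h_0^2\,d|\nu|\lesssim1+M$. Moreover, $|\nu|(\R)\lesssim X$, and $\|h_1\|_\infty^2\lesssim1/\rho_3$ by~\eqref{tail}. So $\int h_1^2\,d|\nu|\lesssim X^{-0.001}$. The Cauchy--Schwarz inequality for the term $h_0h_1$ now yields~\eqref{block}.

\smallskip
\emph{Case 2: $n\ge3$ and $m=2$, or $n=m=3$.} Let $U_1,\dots,U_m$ be independent copies of $U$. Denote their ordered values by $a\ge b$, or by $a\ge b\ge c$. Then $p=\E k$ almost everywhere, where $k$ is the density of $\sigma_a*\sigma_b$ or of $\sigma_a*\sigma_b*\sigma_c$. We have
\[
k(x)\lesssim a^{2-n}(b|x|)^{-1}\,\one\big\{\big||x|-a\big|\le2b\big\}.
\]
For $m=2$ this follows from~\eqref{two} and $\Delta\le b|x|/2$. For $n=m=3$ it follows from~\eqref{two} and Newton's identity $\int|x-\lambda|^{-1}\sigma_c(d\lambda)=1/\max(c,|x|)$.

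Let $z\in[-1/2,1/2]^n$. The points $x=z+l$, $l\ne0$, with $k(x)\ne0$ satisfy $1/2\le|x|\le3a$ and lie in $O(1+b)$ unit shells. On each shell the sum of $1/|x|$ is $O(a^{n-2})$. Hence $\sum_{l\ne0}k(z+l)\lesssim1+1/b$. By Lemma~\ref{mass} and the inequality $n(m-1)/m>1$,
\[
\E\frac1b\le\int_0^\infty\min\big(1,m\Phi^{m-1}(1/r)\big)\,dr\lesssim M^{1/n}.
\]
So $\sum_{l\ne0}p(z+l)\lesssim1+M^{1/n}$ for almost all such $z$, and for all of them by lower semicontinuity. This proves~\eqref{alias}. For~\eqref{sup} it remains to show that $p\lesssim M$ when $n=m=3$.

For $s\in2^{\Z}$ put
\[
\pi_s=\PP(s<U\le2s),\qquad Y(s)=\sum_{i\ge1}\Big(\frac{\PP(is<U\le(i+1)s)}{is}\Big)^2 .
\]
Subdividing intervals and applying the Cauchy--Schwarz inequality gives $Y(t)/t\le4Y(s)/s$ for dyadic $s\le t$. By~\eqref{two},
\[
M\asymp\E\,\frac{\one\{|U_1-U_2|<U_3<U_1+U_2\}}{U_1U_2U_3}\gtrsim\sum_s\frac{\pi_sY(s)}s .
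\]
By Newton's identity, for almost all $x$,
\[
p(x)\lesssim\E\,\frac{\one\{a-b\le c+|x|,\ |x|\le3a\}}{ab\max(c,|x|)} .
\]
Let $s$ and $t_0$ be dyadic with $s<c\le2s$ and $t_0<|x|\le2t_0$, and put $t=\max(s,t_0)$. On the event in the numerator, $a-b\le4t$. Using the Cauchy--Schwarz inequality again, we see that the part $b>t$ contributes
\[
\lesssim\sum_s\frac{\pi_s}t\,\E\,\frac{\one\{U_1,U_2>t,\ |U_1-U_2|\le4t\}}{U_1U_2}\lesssim\sum_s\frac{\pi_sY(t)}t\lesssim M.
\]
If $b\le t$, then $t=t_0$ and $t_0/3\le a\le5t_0$. By Lemma~\ref{mass} this part contributes
\[
\lesssim t_0^{-2}\,\Phi(5t_0)\sum_{s\le t_0}s^{-1}\Phi^2(2s)\lesssim M .
\]

\smallskip
\emph{Case 3: $m(n-1)>2n$.} This covers all other odd $m$ in Assumption~\ref{nm}(a). By~\eqref{decay}, $|K(x)|\lesssim K^*(|x|)$, where $K^*(r)=\E(1+Ur)^{-(n-1)/2}$. With $x_s$ as in~\eqref{annuli},
\[
r^{n/m}K^*(r)\le\sum_sx_s\zeta(sr),\qquad\zeta(y)=y^{n/m}(1+y)^{-(n-1)/2}.
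\]
The function $\zeta$ decays like a power at both $0$ and $\infty$. So $\sum_s\zeta(sr)\lesssim1$ and $\int\zeta(sr)\,dr/r\lesssim1$. H\"older's inequality and~\eqref{annuli} give $\int_0^\infty K^*(r)^mr^{n-1}dr\lesssim M$. As $K^*$ is decreasing and at most one, $\sum_j|K(j)|^m\lesssim1+M$. This proves~\eqref{sup}.

Let $G_1$ be the restriction of $G$ to $|\lambda|>1/(2m)$. By~\eqref{decay}, $\sum_j|\hat G_1(j)|^m\lesssim1$. If a sum of $m$ vectors is longer than $1/2$, one of them is longer than $1/(2m)$. Therefore $G^{*m}\le m\,G_1*G^{*(m-1)}$ on $|\lambda|>1/2$. Both sides have continuous densities, so Poisson summation and H\"older's inequality give
\[
\sum_{l\ne0}p(l)\le m\sum_j\hat G_1(j)K^{m-1}(j)\lesssim(1+M)^{(m-1)/m}.
\]

\smallskip
\emph{Case 4: $m=1$, $n\ge5$, $K\ge0$.} Put $h(s)=\omega_ns^{n/2-1}K(\sqrt s)$ for $s\ge0$, and $h(s)=0$ for $s<0$. Then $\hat h(t)=\int K(x)e^{-2\pi it|x|^2}dx$ and $\hat h(0)=M$. For $\operatorname{Re}z>0$,
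\[
\Big|\int K(x)e^{-\pi z|x|^2}dx\Big|=\Big|z^{-n/2}\int e^{-\pi|\lambda|^2/z}G(d\lambda)\Big|\le|z|^{-n/2}.
\]
Letting $z\to2it$ gives $|\hat h(t)|\le|2t|^{-n/2}$. Poisson summation on $\R$ then shows that
\[
\sum_{k\ge1}h(k)e^{-2\pi ikt}=M\one\{t=0\}+O_t(1),\qquad0\le t<1 .
\]
Let $\mathfrak S(k)$ be the part of the series in (A3) with denominators at most $q_0$. It is real. If $q_0$ is large, then $r_n(k)\le\omega_nk^{n/2-1}(\mathfrak S(k)+\ve)$ for all large $k$. Since $0\le K\le1$,
\[
\sum_lp(l)=1+\sum_{k\ge1}r_n(k)K(\sqrt k)\le C_\ve+\sum_{k\ge1}(\mathfrak S(k)+\ve)h(k)\le(1+\ve)M+C_\ve' .\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
If Assumptions~{\rm\ref{W}} and~{\rm\ref{nm}} hold and $V(T)\to\infty$, then
\[
\lim_{T\to\infty}\frac{\E\big(I_T(w_T)-S_T(w_T)\big)^2}{T^nV(T)}=0 .
\]
\end{theorem}

\begin{proof}
Write $Q_T=Q_T(F^{*m})$. Lemma~\ref{key} applies to $G=F*\kappa_T$, since $\hat\kappa\ge0$. By Lemma~\ref{pp}, \eqref{pT} and~\eqref{sup},
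\begin{equation}\label{QV}
V(T)\lesssim Q_T\lesssim1+p_T(0)\lesssim1+V(T).
\end{equation}
For $v\in C_c^\infty$ the function $(w-v)^2$ is Riemann integrable, so $\|w_T-v\|_T^2\to2\int(w-v)^2dx$. This limit can be made arbitrarily small with $v$ supported in a fixed ball. By Lemma~\ref{pp} and~\eqref{QV} it is therefore enough to treat $w_T=v$.

By Poisson summation, the measure defining $S_T(v)-I_T(v)$ has Fourier transform $T^n\sum_{l\ne0}\hat v(T(\lambda-l))$. Also $\sum_l|\hat v(T(\lambda-l))|\le C_v$. By~\eqref{iso} and the rapid decay of $\hat v$, for every $N\ge1$,
\begin{align*}
T^{-n}\E\big(I_T(v)-S_T(v)\big)^2&\le C_vT^n\sum_{l\ne0}\int|\hat v(T(\lambda-l))|\,F^{*m}(d\lambda)\\
&\le C_vT^n\sum_{l\ne0}F^{*m}\big(D(l,N/T)\big)+C_vN^{-1}Q_T .
\end{align*}
Put $T'=\delta_0T/N$. By~\eqref{pT} and~\eqref{alias}, the first term is at most $C_{v,N}(\ve p_{T'}(0)+C_\ve)$. Further, $p_{T'}(0)\lesssim Q_{T'}\lesssim Q_T$. Divide by $V(T)$ and use~\eqref{QV}. Then let $T\to\infty$, $\ve\to0$ and $N\to\infty$, in this order.
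\end{proof}

\begin{remark}\rm
Suppose in addition that $\int w\,dx\ne0$. Then $|\hat w_T|$ is bounded below on some ball $D(0,\delta)$, $\delta<1$, for large $T$. So $T^{-n}\Var I_T(w_T)$ is at least a constant multiple of $p_{T/\delta}(0)$. Since $Q_T\lesssim Q_{T/\delta}$, it follows from~\eqref{QV} and Lemma~\ref{pp} that $\Var I_T(w_T)$ has exact order $T^nV(T)$. Thus the standardised sum and integral have the same limit laws.

For even $m$ this holds whenever $B^m$ is not integrable. Examples are the critical index $\alpha=n/m$ with $L(r)\to1$, and the planar covariance $J_0(k|x|)$ with $m\in\{2,4\}$ and any $k>0$.
\end{remark}

\begin{remark}\rm
Theorem~\ref{main} has no analogue for $n=1$. For $B(x)=\cos^2(\pi x)(1+x^2)^{-\alpha/2}$ with $0<m\alpha<1$, the ratio $\Var I_T/\Var S_T$ tends to $\int_0^1\cos^{2m}(\pi x)\,dx<1$.
\end{remark}

The converse and the results of Section~4 use the following bounds, which hold for all $n\ge2$ and $m\ge1$.

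\begin{lemma}\label{cube}
For integers $T\ge2$ and $0<\eta<1/4$,
\[
T^nF^{*m}\big(D(e_1,1/(2T))\big)\lesssim R(T)\lesssim\eta^2V(T)+Q_T\big(\one_{\{|\lambda|>2\eta\}}F^{*m}\big).
\]
\end{lemma}

\begin{proof}
Let $\theta_T(\lambda)=\sum_{j\in[0,T)^n}e^{-2\pi i\langle j,\lambda\rangle}$. The Fourier transform of $\one_{[0,T)^n}$ is $\theta_T\phi$, so
\[
R(T)=\frac{m!}{T^n}\int|\theta_T|^2|1-\phi|^2dF^{*m},\qquad V(T)=\frac{m!}{T^n}\int|\theta_T|^2|\phi|^2dF^{*m}.
\]
On $D(e_1,1/(2T))$ we have $|\theta_T|\ge(2T/\pi)^n$ and $|\phi|\le1/3$, which gives the lower bound. On $D(0,2\eta)$ we have $|1-\phi|\lesssim\eta|\phi|$. Outside this ball use $|1-\phi|\le2$ and Lemma~\ref{pp}.
\end{proof}

\begin{theorem}\label{converse}
Let $m\ge2$ and $F(\{|\lambda|>1/m\})>0$. Then $\liminf R(T)>0$. If also $(n,m)\ne(2,3)$, then $R(T)=o(V(T))$ if and only if $V(T)\to\infty$.
\end{theorem}

\begin{proof}
The support of $F$ contains a sphere of radius $u>1/m$. The support of $\sigma_u^{*(m-2)}$ is $\{0\}$ if $m=2$, this sphere if $m=3$, and $D(0,(m-2)u)$ if $m\ge4$. In each case it contains a point $y$ with $0<|e_1-y|<2u$.

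By~\eqref{two}, $F*F$ dominates a positive multiple of Lebesgue measure near $e_1-y$. As $y$ lies in the support of $F^{*(m-2)}$, the same holds for $F^{*m}$ near $e_1$. Lemma~\ref{cube} gives $\liminf R(T)>0$.

Hence $R=o(V)$ forces $V\to\infty$ along the integers. If $(n,m)\ne(2,3)$, this extends to real $T$, because $V(\lceil T\rceil)\lesssim Q_{\lceil T\rceil}\lesssim Q_T\lesssim1+V(T)$ by~\eqref{QV}. The other implication is Theorem~\ref{main}.
\end{proof}

\section{Exceptional cases and examples}

We now show that the cases $m=1$ and $(n,m)=(2,3)$ must be excluded from Assumption~\ref{nm}(a), and we find the growth of $V$ that they require. All functionals in this section are unweighted and are taken over cubes.

\begin{theorem}\label{linear}
Let $m=1$. If $V(T)/T\to\infty$, then $R(T)=o(V(T))$. For the covariance
\[
B(x)=\tfrac12\hat\sigma_1(x)+\tfrac12(1+|x|^2)^{-(n-1)/2}
\]
one has $V(T)\asymp T$ and $\liminf R(T)/V(T)>0$.
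\end{theorem}

\begin{proof}
A sphere of radius $u$ meets $O((1+u)^{n-1})$ of the balls $D(z+l,1/T)$, and each has $\sigma_u$-measure $O((uT)^{1-n})$. So $Q_T(\sigma_u)\le C_\eta T$ for $u\ge2\eta$. Lemma~\ref{cube} gives $R(T)\lesssim\eta^2V(T)+C_\eta T$, and the first claim follows.

In the example, the second summand is a Cauchy covariance, and contributes $\asymp T$ to~\eqref{V}. By Lemma~\ref{pp}, the first contributes a non-negative amount $\lesssim Q_T(\sigma_1)\lesssim T$. Finally, $R(T)\gtrsim T^n\sigma_1(D(e_1,1/(2T)))\gtrsim T$.
\end{proof}

By Theorem~\ref{main}, in dimensions $n\ge5$ a counterexample with $V\to\infty$ needs a covariance that changes sign. In the plane it does not, because lattice points are distributed very unevenly among circles.

\begin{theorem}\label{positive}
Let $n=2$, $m=1$ and $0<\beta<2$. There is an isotropic Gaussian field with $B\ge0$ such that $V(T)\asymp\log^\beta T$ and $\Var S_T/\Var I_T\to\infty$.
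\end{theorem}

\begin{proof}
Put $\delta=(2-\beta)/3$ and $\rho_k=2^kk^{\delta-1}\ge2$ for $k\ge1$. Let $\varphi$ be the convolution of $\one_{D(0,1/2)}$ with itself, normalised by $\varphi(0)=1$. Define
\[
g_k(x)=\varphi(2^{-k}x)\sum_j\varphi\big(\rho_k(x-j)\big).
\]
The sum is a continuous periodic function with non-negative Fourier coefficients. So $g_k$ is non-negative and positive definite, and $g_k(0)=1$. Let $B_k$ be its average over rotations. Put $B=C\sum_kk^{-1-\delta}B_k$, where $C$ is chosen so that $B(0)=1$.

For $T\ge1$,
\[
\int_{D(0,T)}B_k\,dx=\int_{D(0,T)}g_k\,dx\asymp\rho_k^{-2}\min(T,2^k)^2=k^{2-2\delta}\min(1,4^{-k}T^2).
\]
Summing over $k$ and using~\eqref{V} gives $V(T)\asymp(\log T)^{2-3\delta}=\log^\beta T$.

Let $0<|j|\le2^{k-1}$. The circle of radius $|j|$ passes through $r_2(|j|^2)$ lattice points. These are the midpoints of disjoint arcs of length $1/\rho_k$ on which $g_k\gtrsim1$. So $B_k(j)\gtrsim r_2(|j|^2)/(2^k\rho_k)$, and (A2) gives
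\[
\sum_{|j|\le2^{k-1}}B_k(j)\gtrsim\frac1{2^k\rho_k}\sum_{1\le s\le4^{k-1}}r_2^2(s)\gtrsim k^{2-\delta}.
\]
Since $B\ge0$,
\[
T^{-2}\Var S_T\gtrsim\sum_{|j|\le T/2}B(j)\gtrsim\sum_{2^k\le T}k^{1-2\delta}\gtrsim(\log T)^{\beta+\delta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{cubic}
Let $n=2$ and $m=3$.
\begin{itemize}
\item[\rm(i)] If $\liminf V(T)/\log^2T>0$, then $R(T)=o(V(T))$.
\item[\rm(ii)] For every positive non-decreasing function $v(T)=o(\log^2T)$ there is an isotropic Gaussian field with $V(T)/v(T)\to\infty$ and $\limsup R(T)/V(T)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $\eta\in(0,1/4)$ and let $T\ge4/\eta$. For $a\ge b\ge c>0$ put $k=\sigma_a*\sigma_b*\sigma_c*\kappa_T$. We first show that, uniformly in $z$,
\begin{equation}\label{three}
\sum_{y\in z+\Z^2,\ |y|\ge\eta}k(y)\le C_\eta\big(1+(bc)^{-1/2}\big)\log T .
\end{equation}
The sum vanishes if $a<\eta/4$. By Poisson summation and~\eqref{decay}, it is always
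\[
\lesssim1+(abc)^{-1/2}\sum_{j\ne0}|j|^{-3/2}\hat\kappa(j/T)\lesssim1+\Big(\frac T{abc}\Big)^{1/2}.
\]
So we may assume that $a\ge\eta/4$ and $c\le T$. Fourier inversion gives
\[
k(y)=2\pi\int_0^\infty J_0(2\pi ar)J_0(2\pi br)J_0(2\pi cr)J_0(2\pi|y|r)\,\hat\kappa(re_1/T)\,r\,dr .
\]
Splitting the integral at $r=1/c$ and using~\eqref{decay}, we get $k(y)\lesssim(abc|y|)^{-1/2}\log T$.

Consider the points $y$ within distance $2c+2$ of one of the circles with radii $a\pm b$. They lie in $O(1+c)$ unit shells. On each shell the sum of $|y|^{-1/2}$ is at most $C_\eta a^{1/2}$. These points thus contribute at most $C_\eta(1+c)(bc)^{-1/2}\log T$. This is bounded as in~\eqref{three}, because $c\le b$.

For any other $y$ we use $k(y)\le\sup\{f_{a,b}(x):|x-y|\le c+1\}$. This vanishes unless $a-b+2c+2<|y|<a+b-2c-2$. The two factors of $16\Delta^2$ in~\eqref{two} add up to $4ab$, so one of them is at least $2ab$. Hence
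\[
k(y)\lesssim\sum_{t=a\pm b}\big(ab\,|y|\,\big||y|-t\big|\big)^{-1/2}.
\]
Summing over unit shells gives $\lesssim b^{-1/2}\sum_{1\le i\le2b}i^{-1/2}\lesssim1$. This proves~\eqref{three}.

Now take $G=F*\kappa_T$, and let $a\ge b\ge c$ be the ordered values of three independent copies of $U$. Then $\E k=F^{*3}*\kappa_T^{*4}$ and $\E(bc)^{-1/2}\le3(\E U^{-1/2})^2$. Since $\kappa^{*4}$ is bounded below near the origin, \eqref{three} and a covering by smaller balls give
\[
Q_T\big(\one_{\{|\lambda|>2\eta\}}F^{*3}\big)\le C_\eta\big(1+(\E U^{-1/2})^2\big)\log T .
\]
Fix $r_0\ge1$ and put $\ve=F(D(0,r_0^{-2}+1/T))$. Lemma~\ref{mass} and~\eqref{pT} give
\[
\E U^{-1/2}=\int_0^\infty\Phi(r^{-2})\,dr\lesssim r_0+\int_{r_0}^\infty\min\big(\ve,V(T)^{1/3}r^{-4/3}\big)dr\lesssim r_0+(\ve V(T))^{1/4}.
\]
Therefore, by Lemma~\ref{cube},
\[
R(T)\lesssim\eta^2V(T)+C_\eta\big(r_0^2+(\ve V(T))^{1/2}\big)\log T .
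\]
If $F(\{0\})=0$, divide by $V(T)$ and let $T\to\infty$, $r_0\to\infty$ and $\eta\to0$, in this order. If $F(\{0\})>0$, then $V(T)\ge6F(\{0\})^3T^2$, and the bound $\ve\le1$ suffices.

\smallskip
(ii) Put $u_0=1$ and $\gamma_1=1/4$. Given $u_{k-1}$ and $\gamma_k$, choose an integer $T_k$ and set
\[
u_k=\frac{k\gamma_k}{\log T_k},\qquad L_k=\frac{\gamma_k^3}{u_k^2}=\frac{\gamma_k\log^2T_k}{k^2},\qquad\gamma_{k+1}=T_k^{-2}.
\]
Since $v(T)=o(\log^2T)$, we can take $T_k$ so large that
\[
\gamma_{k+1}\le\gamma_k/2,\qquad T_k^{-1/2}\le u_k\le\gamma_k^3u_{k-1},\qquad L_k\ge k\,v(T_k^6).
\]
Let $\gamma_0=1-\sum_{k\ge1}\gamma_k\ge1/2$ and $F=\sum_{k\ge0}\gamma_k\sigma_{u_k}$.

Let $k\ge2$ and $T_{k-1}^6\le T\le T_k^6$, so that $\gamma_k^3\ge1/T$. The measure $F*\kappa_T$ gives mass at least $\gamma_k$ to $D(0,u_k+1/T)$. By Lemma~\ref{mass} and~\eqref{pT},
\[
V(T)\gtrsim\gamma_k^3(u_k+1/T)^{-2}\gtrsim\min(T,L_k).
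\]
Hence $V(T)/v(T)\to\infty$.

Now let $T=T_k$ and $u=u_k$. The kernel $T^2|\phi(T\lambda)|^2$ in~\eqref{V} is a probability density and is $\lesssim\min(T^2,|\lambda|^{-2})$. Expand $F^{*3}$ into terms $\sigma_a*\sigma_b*\sigma_c$ with $a\ge b\ge c$. The terms with $c<u$ have total weight at most $6\gamma_{k+1}$, so they contribute $O(1)$ to $V(T)$.

Consider a term with $c\ge u$. It gives mass $\lesssim t/a$ to $D(0,t)$ for every $t$. So the integral of the kernel against it over $|\lambda|>u/2$ is $\lesssim1/(au)$. If $a>b$, then $b\le a/64$ and the term has no mass in $D(0,u/2)$. If $a=b$, then by~\eqref{two} its density on that ball is at most
\[
\sup\{f_{a,a}(x):c/2\le|x|\le3c/2\}\lesssim1/(au).
\]
Either $a=b=c=u$, which has weight $\gamma_k^3$, or $a\ge u_{k-1}$. Thus
\[
V(T_k)\lesssim1+\gamma_k^3u_k^{-2}+(u_{k-1}u_k)^{-1}\lesssim L_k .
\]

On the other hand, $f_{u,u}(x)\gtrsim1/(u|x|)$ for $0<|x|<2u$. So on $D(e_1,1/(2T))$ the density of $\sigma_1*\sigma_u*\sigma_u$ is
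\[
\gtrsim\frac1u\int_{1/T\le|\lambda-e_1|\le u}\frac{\sigma_1(d\lambda)}{|\lambda-e_1|}\gtrsim\frac{\log(uT)}u\ge\frac{\log T}{2u}.
\]
Lemma~\ref{cube} gives $R(T_k)\gtrsim\gamma_k^2u_k^{-1}\log T_k=kL_k$. Therefore $R(T_k)/V(T_k)\to\infty$.
\end{proof}

\section{Conclusion}

For isotropic Gaussian fields with $n,m\ge2$ and $(n,m)\ne(2,3)$, and for weights satisfying Assumption~\ref{W}, the regular variation assumed in~\cite{AO} can be replaced by $V(T)\to\infty$. For fields that are not band-limited, no weaker condition is possible. Linear functionals and planar cubic functionals need more memory, and Theorems~\ref{linear} and~\ref{cubic} give the sharp thresholds for unweighted cubes.

The following questions are not settled here:
\begin{itemize}
\item whether $B\ge0$ and $V(T)\to\infty$ imply equivalence for $m=1$ when $n=3$ or $n=4$, where the series in (A3) does not converge absolutely;
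\item where the threshold lies for $m=1$, $n=2$ and $B\ge0$, since Theorems~\ref{linear} and~\ref{positive} leave a gap between powers of $\log T$ and $T$;
\item which weights preserve the thresholds of Theorems~\ref{linear} and~\ref{cubic}.
\end{itemize}

\end{document}
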